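# A Short Proof of Fast Rates for Structured Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A predictor with finitely many outputs can be learned by solving a regression problem and rounding the solution. Cabannes, Bach and Rudi (2021) showed that, under a margin condition with exponent $\alpha$, rounding raises the regression rate to the power $\alpha+1$. They deduced arbitrarily fast rates for kernel ridge regression. In this paper, we give short proofs of both their general theorem and their kernel theorem. The first follows from one comparison of tails, without peeling. The second follows from one linear identity and one moment expansion, without any exponential inequality for vectors or operators. Constants are explicit, and the kernel theorem is obtained under weaker assumptions on the noise and the loss.

## 1. Introduction

Many learning tasks ask for a label, a ranking or a matching. Such outputs are commonly predicted in two steps: estimate a conditional mean, then choose the output that is best for the estimate. A small estimation error changes this choice only when two outputs are nearly tied. If near ties are rare, the excess risk should therefore be much smaller than the estimation error.

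Cabannes, Bach and Rudi (2021), hereafter CBR, established this for structured prediction. Their main result comes in two forms.

1. A general theorem, "Optimal rates under low density separation" (their Section 3.2), turns pointwise concentration into an accelerated rate.
2. A kernel theorem, "Kernel ridge regression fast rates under low-density assumption" (their Section 5), gives the rate $n^{-(q-p)(\alpha+1)/(2q+\sigma)}$, where $p,q,\sigma$ are regularity parameters.

Their proof of the first cuts the input space into dyadic shells. Their proof of the second introduces a population ridge estimator and factorizes the deviation from it. It then combines an operator Bernstein inequality, two vector Bernstein inequalities, a union bound and two variants of the first theorem. We show that all these steps can be avoided. The deepest result we use is the spectral theorem for compact operators.

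### 1.1 Contributions

- In Section 2, we recall the setting and the calibration inequality of CBR, which we reprove.
- In Section 3, we prove the general theorem, including its optimality, by replacing the errors at all inputs with a single random variable.
- In Section 4, we prove the kernel theorem for the whole range of $p,q,\sigma,\alpha$ and every sample size. In suitable coordinates the error solves a linear equation, which bounds it, after truncation, by a bias and two empirical means.

The results of CBR on nearest neighbors and on hard margins are not revisited here.

### 1.2 Related work

**Surrogate framework.** The reduction of structured prediction to mean estimation that we use is due to Ciliberto et al. (2016). Lemma 1 and the rates in Theorems 2 and 5 are due to CBR. Our contribution lies in the proofs.

**Reproducing kernel ridge regression.** Fischer and Steinwart (2020) derived uniform rates from bounds in an interpolation norm, and we use the same norm. Their argument, extended to vector outputs by Li et al. (2024), also rests on a population estimator and on operator and vector Bernstein inequalities. It yields more than is needed here, notably exponential confidence bounds.

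The closest antecedent of our argument is the Hilbert–Schmidt control of a one-sided covariance perturbation by Caponnetto and De Vito (2007). Our operator $A$ is essentially theirs when $p=1/2$. Rewriting the normal equations so that the error appears on both sides is familiar from the smoothing literature (Cox and O'Sullivan, 1990; Yang et al., 2017). CBR consider a related unbalanced factorization in their Appendix C.6.1, but set it aside for lack of a concentration result. Our Lemma 6 is a crude form of the inequality of Rosenthal (1970), with the classical counting proof. Mollenhauer et al. (2025) showed that finitely many noise moments suffice for well-specified $L^2$ rates.

**Tsybakov margin condition.** The condition goes back to Mammen and Tsybakov (1999). In binary classification, Audibert and Tsybakov (2007) obtained the exponent $\alpha+1$ from pointwise tails by peeling (their Lemma 3.1), and from uniform error bounds by a direct comparison (their Section 5). We use the second idea, and observe that stochastic ordering reduces the first situation to the second. Cutting at a single threshold also avoids peeling, but costs a logarithm (*e.g.*, Vigogna et al., 2022).

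## 2. Structured Prediction through a Surrogate

This section fixes notation and relates the excess risk to the regression error.

### 2.1 Mean estimation and decoding

Let $(X,Y)\sim\rho$ take values in $\mathcal X\times\mathcal Y$, with input marginal $\rho_{\mathcal X}$. Let $\mathcal Z$ be a finite set of predictions and $\ell$ a loss on $\mathcal Z\times\mathcal Y$. The risk of $f:\mathcal X\to\mathcal Z$ is $\mathcal R(f)=\mathbb E\,\ell(f(X),Y)$. We observe $\mathcal D_n=(X_i,Y_i)_{i\le n}\sim\rho^{\otimes n}$. All maps are taken to be measurable.

**Assumption 1 (Bilinear loss).** There are a separable Hilbert space $\mathcal H$ and maps $\psi:\mathcal Z\to\mathcal H$, $\varphi:\mathcal Y\to\mathcal H$ with $\ell(z,y)=\langle\psi(z),\varphi(y)\rangle$ and $\|\psi(z)\|\le c_\psi$.

Let $g^*(x)=\mathbb E[\varphi(Y)\mid X=x]$, and let $g_n$ be an estimate of $g^*$ built from $\mathcal D_n$. The optimal and the learned predictors are
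$$
f^*(x)\in\arg\min_{z}\langle\psi(z),g^*(x)\rangle,\qquad f_n(x)\in\arg\min_{z}\langle\psi(z),g_n(x)\rangle .
$$
The excess risk is
$$
\mathcal E_n=\mathcal R(f_n)-\mathcal R(f^*)=\mathbb E_X\langle\psi(f_n(X))-\psi(f^*(X)),\,g^*(X)\rangle. \tag{1}
$$

### 2.2 Calibration near the decision frontier

Let $F$ be the set of $\xi\in\mathcal H$ for which $z\mapsto\langle\psi(z),\xi\rangle$ has several minimizers. Define the margin and the error at $x$ by
$$
\eta(x)=d(g^*(x),F),\qquad \Delta(x)=\|g_n(x)-g^*(x)\|.
$$
The next lemma is proved in Appendix A.1.

**Lemma 1 (Calibration, CBR).** *Under Assumption 1,*
$$
\mathcal E_n\le 2c_\psi\,\mathbb E_X\big[\Delta(X)\,\mathbf 1_{\eta(X)\le\Delta(X)}\big]. \tag{2}
$$

## 3. Rate acceleration by comparison of tails

This section proves the general theorem. Its two hypotheses say that errors are rarely large and margins are rarely small.

**Assumption 2 (Pointwise concentration).** There are $L=L_n>0$ and $M=M_n\ge0$ such that, for almost every $x$ and every $t>0$,
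$$
\mathbb P_{\mathcal D_n}(\Delta(x)>t)\le\exp\Big(-\frac{Lt^2}{1+Mt}\Big).
$$

**Assumption 3 (Low-density separation).** There are $\alpha,c_\alpha>0$ such that $\mathbb P_X(\eta(X)<t)\le c_\alpha t^\alpha$ for every $t>0$.

Taking limits from the right gives $\mathbb P_X(\eta(X)\le t)\le c_\alpha t^\alpha$ for every $t\ge0$.

**Theorem 2 (General rates).** *Under Eq. (2) and Assumptions 2 and 3, with $c=2^\alpha\,\Gamma(\alpha+2)$,*
$$
\mathbb E\,\mathcal E_n\le 2c_\psi c_\alpha\,c\,\Big(L^{-\frac{\alpha+1}2}+(M/L)^{\alpha+1}\Big).
$$
*Conversely, suppose $\max(L^{-1/2},M/L)\le c_\alpha^{-1/\alpha}$, so that the margin condition is informative at the scale of the error. Then some problem and estimator satisfy the assumptions and the reverse inequality with $c=\alpha/(2e(\alpha+1))$.*

**Proof.** Let $T>0$ be a random variable, independent of $X$, whose tail equals the bound in Assumption 2. For almost every $x$, the variable $\Delta(x)$ is stochastically smaller than $T$. The function $t\mapsto t\,\mathbf 1_{\eta(x)\le t}$ is nondecreasing, so
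$$
\mathbb E_{\mathcal D_n}\big[\Delta(x)\mathbf 1_{\eta(x)\le\Delta(x)}\big]\le\mathbb E_T\big[T\,\mathbf 1_{\eta(x)\le T}\big].
$$
Integrate over $x$ and exchange the expectations:
$$
\mathbb E\,\mathcal E_n\le 2c_\psi\,\mathbb E_T\big[T\,\mathbb P_X(\eta(X)\le T)\big]\le 2c_\psi c_\alpha\,\mathbb E\,T^{\alpha+1}. \tag{3}
$$
The variable $W=LT^2/(1+MT)$ is standard exponential, and $T=W/(LT)+MW/L$. This equation gives the first inequality below, and then the second:
$$
\max\big(\sqrt{W/L},\,MW/L\big)\le T\le\sqrt{W/L}+MW/L. \tag{4}
$$
The upper bound now follows from $(a+b)^{\alpha+1}\le2^\alpha(a^{\alpha+1}+b^{\alpha+1})$ and $\mathbb E\,W^t=\Gamma(t+1)$, since $\Gamma$ increases on $[3/2,\infty)$. The example for the converse is in Appendix A.2. ∎

**Remark 3 (Scope of the argument).** Eq. (3) holds for any $T$ that stochastically dominates almost every $\Delta(x)$. Other tail shapes and bias terms, which CBR treat separately in their Appendix A.6, only change the value of $\mathbb E\,T^{\alpha+1}$.

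## 4. Application to kernel ridge regression

This section states the kernel theorem and the one estimate on which it rests. As in Appendix C of CBR, $k$ is a bounded positive semi-definite kernel with a separable reproducing kernel Hilbert space. For $\lambda>0$, the estimator is
$$
g_n(x)=\sum_{i=1}^n\big[(\hat K+\lambda)^{-1}\hat K_x\big]_i\,\varphi(Y_i),\qquad \hat K=\Big(\frac{k(X_i,X_j)}n\Big)_{i,j},\quad \hat K_x=\Big(\frac{k(x,X_i)}n\Big)_i .
$$
Let $Kg=\mathbb E[k(\cdot,X)g(X)]$ act on $L^2(\rho_{\mathcal X};\mathcal H)$. Let $(\mu_j)$ be the positive eigenvalues, with multiplicity, of the same operator on real-valued functions.

**Assumption 4 (One noise moment).** For some even integer $m\ge2$ and some $s>0$, the noise $\varepsilon=\varphi(Y)-g^*(X)$ satisfies $\mathbb E[\|\varepsilon\|^m\mid X]\le s^m$ almost surely.

**Assumption 5 (Capacity).** For some $\sigma\in[0,1]$, we have $\tau:=\sum_j\mu_j^\sigma<\infty$.

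**Assumption 6 (Interpolation).** For some $p\in[0,\frac12]$ and $c_p>0$, we have $\|K^pg\|_{L^\infty}\le c_p\|g\|_{L^2}$ for all $g\in(\ker K)^\perp$.

**Assumption 7 (Source).** For some $q\in(p,1]$, we have $g^*=K^qg_0$ with $R:=\|g_0\|_{L^2}<\infty$.

Assumptions 5 to 7 are those of CBR. Their Bernstein condition on the noise implies Assumption 4 for every $m$. They also require a bounded loss, which we do not. The following two results are proved in Appendix B.

**Lemma 4 (Truncated uniform error).** *Under Assumptions 4 to 7, for every $n\ge1$ and $\lambda>0$, there is a random variable $D\ge0$ such that $\|g_n-g^*\|_{L^\infty}\le c_pD$ almost surely and*
$$
\big(\mathbb E\min(D,1)^m\big)^{1/m}\le R\lambda^{q-p}+2m(s+c_p)\,\delta,\qquad \delta:=\sqrt{\frac{\tau}{n\lambda^{2p+\sigma}}}+\frac{c_p}{n\lambda^{2p}} .
$$

**Theorem 5 (Kernel ridge regression rates).** *Suppose Assumptions 1 and 3 to 7 hold, with $m\ge\alpha+1$. Let $\lambda=\lambda_0n^{-1/(2q+\sigma)}$ for any $\lambda_0>0$. Then, for every $n\ge1$,*
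$$
\mathbb E\,\mathcal R(f_n)-\mathcal R(f^*)\le b\,n^{-\frac{(q-p)(\alpha+1)}{2q+\sigma}},
$$
*where, with $C=2c_\psi\max(c_\alpha c_p^{\alpha+1},\|g^*\|_{L^1})$,*
$$
b=C\Big(R\lambda_0^{q-p}+2m(s+c_p)\big(\sqrt\tau\,\lambda_0^{-p-\sigma/2}+c_p\lambda_0^{-2p}\big)\Big)^{\alpha+1}.
$$

The proof represents $K^{-p}(g_n-g^*)$ by its array of coefficients $\Theta$. The normal equations become
$$
\Theta=\Theta_0+B-\Theta A,
$$
where $\Theta_0$ is deterministic and $A,B$ are centered empirical means. Two observations then replace the usual machinery.

- The identity gives $\min(\|\Theta\|,1)\le\|\Theta_0\|+\|B\|+\|A\|$, whether or not $A$ is small. The truncation is harmless because the excess risk is bounded. So we need no inverse of $I+A$, no exceptional event and no minimal sample size.
- The Hilbert–Schmidt norm of $A$ obeys the same bound, of order $\delta$, as the noise term $B$. So one elementary estimate handles both, and it does not matter that $A$ is not self-adjoint.

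## 5. Conclusion

Under low-density separation, the expected excess risk is controlled by one moment, of order $\alpha+1$, of any variable that dominates the regression error. The general theorem of CBR amounts to computing this moment for a Bernstein tail. For kernel ridge regression, a truncated version of the moment can be read from the normal equations. A natural follow-up is to look for a similar identity for other spectral methods, such as early-stopped gradient descent.

## Appendix A. General rates

### A.1 Proof of Lemma 1

Fix $x$. Since $f_n(x)$ minimizes $\langle\psi(\cdot),g_n(x)\rangle$, the integrand in Eq. (1) is at most
$$
\langle\psi(f_n(x))-\psi(f^*(x)),\,g^*(x)-g_n(x)\rangle\le2c_\psi\Delta(x).
$$
Outside $F$, the minimizer of $\langle\psi(\cdot),\xi\rangle$ is unique. It is locally constant in $\xi$ there, because $\mathcal Z$ is finite. It is therefore constant on the open ball of center $g^*(x)$ and radius $\eta(x)$, which is connected and avoids $F$. Hence $f_n(x)=f^*(x)$, and the integrand vanishes, whenever $\Delta(x)<\eta(x)$. ∎

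### A.2 Optimality in Theorem 2

Put $r=c_\alpha^{-1/\alpha}$, and let $X\in[0,r]$ satisfy $\mathbb P(X\le t)=c_\alpha t^\alpha$. Take
$$
\mathcal Y=\mathcal Z=\{-1,1\},\qquad\varphi(y)=ry,\qquad\psi(z)=-c_\psi z,\qquad\mathbb E[Y\mid X=x]=x/r.
$$
Up to an additive constant, the loss is a multiple of the 0-1 loss. Here $F=\{0\}$ and $g^*(x)=\eta(x)=x$, so Assumption 3 holds.

Since $X_1$ has a continuous law, the variable $T$ of Section 3 can be realized as a function of $X_1$. The estimator $g_n=g^*-T$ then satisfies Assumption 2 with equality. It errs at the points $x<T$, at cost $2c_\psi x$, so
$$
\mathcal E_n=2c_\psi c_\alpha\,\frac{\alpha}{\alpha+1}\,\min(T,r)^{\alpha+1}.
$$
The event $W\ge1$ has probability $1/e$. On this event, Eq. (4) and the hypothesis give $\min(T,r)\ge\max(L^{-1/2},M/L)$. The claim follows because the maximum of two numbers is at least half their sum. ∎

## Appendix B. Kernel proofs

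Throughout, norms of operators are Hilbert–Schmidt norms. We write $a\otimes v$ for the operator $t\mapsto\langle v,t\rangle a$, whose norm is $\|a\|\|v\|$. Every spectral estimate below is an instance of
$$
\frac{\mu^t}{\mu+\lambda}\le\lambda^{t-1}\qquad(\mu,\lambda>0,\ 0\le t\le1), \tag{5}
$$
which holds because $\mu^t\lambda^{1-t}\le\max(\mu,\lambda)$.

### B.1 The assumptions in coordinates

We first recall the Mercer expansion. On the reproducing kernel Hilbert space, $\mathbb E[k(\cdot,X)\otimes k(\cdot,X)]$ is a positive operator with finite trace $\mathbb E\,k(X,X)$. It has an orthonormal eigenbasis $(h_j)$, with bounded eigenvalues $\mu_j\ge0$. The reproducing property gives
$$
\mathbb E[h_i(X)h_j(X)]=\mu_j\mathbf 1_{i=j},\qquad k(x,\cdot)=\sum_jh_j(x)h_j .
$$
For each $x$ the series converges in that space, hence uniformly. The $h_j$ with $\mu_j=0$ vanish almost everywhere, and we discard them. The functions $e_j=h_j/\sqrt{\mu_j}$ are orthonormal in $L^2$, and $Kg=\sum_j\mu_je_j\,\mathbb E[e_j(X)g(X)]$. In particular, the remaining $\mu_j$ are those of Section 4.

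Define two sequences of features,
$$
w_j(x)=\mu_j^p\,e_j(x),\qquad u_j(x)=\frac{\mu_j^{1-p}}{\mu_j+\lambda}\,e_j(x).
$$
Let $t$ be a finitely supported rational sequence, and apply Assumption 6 to $\sum_jt_je_j$ times a unit vector of $\mathcal H$. This gives $|\sum_jt_jw_j(x)|\le c_p\|t\|_{\ell^2}$ almost everywhere. There are countably many such $t$, so $\|w(x)\|_{\ell^2}\le c_p$ almost everywhere.

Let $a_j=\mathbb E[e_j(X)g_0(X)]\in\mathcal H$, so that $\sum_j\|a_j\|^2\le R^2$. There is then a set $\mathcal X_0$ of full measure such that, for $x,x'\in\mathcal X_0$,
$$
\|w(x)\|\le c_p,\qquad k(x,x')=\sum_j\mu_je_j(x)e_j(x'),\qquad g^*(x)=\sum_j\mu_j^{q-p}w_j(x)\,a_j. \tag{6}
$$
The last series is the $L^2$ expansion of $K^qg_0$, and it converges absolutely by the Cauchy–Schwarz inequality.

Finally, Eq. (5) with $t=1-2p$ and $t=1-\sigma$ gives, for $x\in\mathcal X_0$,
$$
\|u(x)\|\le c_p\lambda^{-2p}\le n\delta,\qquad \mathbb E\|u(X)\|^2=\sum_j\mu_j^\sigma\,\frac{\mu_j^{1-2p}}{\mu_j+\lambda}\,\frac{\mu_j^{1-\sigma}}{\mu_j+\lambda}\le\tau\lambda^{-2p-\sigma}\le n\delta^2. \tag{7}
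$$

### B.2 A linear equation for the error

Almost surely, every $X_i$ lies in $\mathcal X_0$. Let $(v_i)\in\mathcal H^n$ solve $(\hat K+\lambda)v=(\varphi(Y_i))_i$. By symmetry of $\hat K$,
$$
g_n=\frac1n\sum_ik(\cdot,X_i)\,v_i,\qquad\text{and so}\qquad\lambda v_i=\varphi(Y_i)-g_n(X_i).
$$
Define
$$
\theta_j=\frac{\mu_j^{1-p}}n\sum_ie_j(X_i)\,v_i-\mu_j^{q-p}a_j. \tag{8}
$$
This sequence is square summable, since $\mu_j^{1-p}e_j=\mu_j^{1-2p}w_j$ and both $\mu_j^{1-2p}$ and $\mu_j^{q-p}$ are bounded. Let $\Theta:\ell^2\to\mathcal H$ be the operator with columns $\theta_j$, and put $D=\|\Theta\|$. By Eq. (6),
$$
g_n(x)-g^*(x)=\Theta w(x)\qquad(x\in\mathcal X_0).
$$
This shows that $\|g_n-g^*\|_{L^\infty}\le c_pD$. It also shows that $\lambda v_i=\varepsilon_i-\Theta w(X_i)$, where $\varepsilon_i=\varphi(Y_i)-g^*(X_i)$. Multiplying Eq. (8) by $\lambda$ therefore gives
$$
\lambda\theta_j=-\lambda\mu_j^{q-p}a_j+\frac{\mu_j^{1-p}}n\sum_ie_j(X_i)\big(\varepsilon_i-\Theta w(X_i)\big).
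$$
On the other hand, orthonormality of the $e_j$ gives
$$
\mu_j\theta_j=\mu_j^{1-p}\,\Theta\,\mathbb E[e_j(X)w(X)].
$$
Add these two equations and divide by $\mu_j+\lambda$. The result is the $j$-th column of
$$
\Theta=\Theta_0+B-\Theta A, \tag{9}
$$
where $\Theta_0$ has columns $-\lambda\mu_j^{q-p}(\mu_j+\lambda)^{-1}a_j$, and
$$
B=\frac1n\sum_i\varepsilon_i\otimes u(X_i),\qquad A=\frac1n\sum_iw(X_i)\otimes u(X_i)-\mathbb E[w(X)\otimes u(X)].
$$
Eq. (5) with $t=q-p$ gives $\|\Theta_0\|\le R\lambda^{q-p}$. Taking norms in Eq. (9) then yields $D\le R\lambda^{q-p}+\|B\|+D\|A\|$. Dividing by $\max(D,1)$, we obtain
$$
\min(D,1)\le R\lambda^{q-p}+\|B\|+\|A\|. \tag{10}
$$

### B.3 Moments of empirical means, and proof of Lemma 4

**Lemma 6 (Even moments).** *Let $\xi_1,\dots,\xi_n$ be independent copies of a random vector $\xi$ in a separable Hilbert space, and let $m\ge2$ be even. If $\beta\ge0$ and $\mathbb E\|\xi\|^r\le n^{r-1}\beta^r$ for $r=2,\dots,m$, then*
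$$
\mathbb E\Big\|\frac1n\sum_i\xi_i-\mathbb E\xi\Big\|^m\le(2m\beta)^m.
$$

**Proof.** The vectors $\zeta_i=(\xi_i-\mathbb E\xi)/n$ are centered and satisfy $\mathbb E\|\zeta_i\|^r\le(2\beta)^r/n$ for $r=2,\dots,m$. Expand
$$
\mathbb E\Big\|\sum_i\zeta_i\Big\|^m=\sum_{i_1,\dots,i_m}\mathbb E\big[\langle\zeta_{i_1},\zeta_{i_2}\rangle\cdots\langle\zeta_{i_{m-1}},\zeta_{i_m}\rangle\big].
$$
A term in which some index appears exactly once is zero. Any other term with $d$ distinct indices is at most $(2\beta)^mn^{-d}$, by the Cauchy–Schwarz inequality and independence.

Group the terms by the partition of $\{1,\dots,m\}$ that records which indices coincide. A partition with $d$ blocks accounts for at most $n^d$ terms, so it contributes at most $(2\beta)^m$. There are at most $m^m$ partitions. ∎

By Eq. (7), for $2\le r\le m$,
$$
\mathbb E\|u(X)\|^r\le(n\delta)^{r-2}\,n\delta^2=n^{r-1}\delta^r.
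$$
Moreover $\|w(X)\|\le c_p$, and $\mathbb E[\|\varepsilon\|^r\mid X]\le s^r$ by Jensen's inequality. Lemma 6 thus applies to $w(X)\otimes u(X)$ with $\beta=c_p\delta$. It also applies, with $\beta=s\delta$, to $\varepsilon\otimes u(X)$, which has mean zero. Hence
$$
(\mathbb E\|A\|^m)^{1/m}\le2mc_p\delta,\qquad(\mathbb E\|B\|^m)^{1/m}\le2ms\delta.
$$
Eq. (10) and Minkowski's inequality complete the proof of Lemma 4. ∎

### B.4 Proof of Theorem 5

Since $\Delta\le c_pD$ almost everywhere, Lemma 1 and Assumption 3 give $\mathcal E_n\le2c_\psi c_\alpha(c_pD)^{\alpha+1}$. Eq. (1) also gives $\mathcal E_n\le2c_\psi\|g^*\|_{L^1}$. Together these show that $\mathcal E_n\le C\min(D,1)^{\alpha+1}$. As $\alpha+1\le m$, Jensen's inequality and Lemma 4 yield
$$
\mathbb E\,\mathcal E_n\le C\big(R\lambda^{q-p}+2m(s+c_p)\delta\big)^{\alpha+1}
$$
for every $n$ and $\lambda$.

Now take $\lambda=\lambda_0n^{-1/(2q+\sigma)}$, and write $\gamma=(q-p)/(2q+\sigma)$. For every $n\ge1$,
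$$
\lambda^{q-p}=\lambda_0^{q-p}n^{-\gamma},\qquad n\lambda^{2p+\sigma}=\lambda_0^{2p+\sigma}n^{2\gamma},\qquad n\lambda^{2p}\ge\lambda_0^{2p}n^{\gamma}.
$$
Substituting these three relations gives $\mathbb E\,\mathcal E_n\le b\,n^{-\gamma(\alpha+1)}$. ∎
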